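\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Short Proof of Asymptotic Normality \\ over Multi-Task Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marano and Sayed showed that, in a multi-task diffusion network with error-free
clustering, the normalized steady-state status of each agent becomes Gaussian as the
step-size vanishes. This paper gives a short proof of their theorem that invokes no
central limit theorem. The log-characteristic function of the status is a weighted sum
of values of one continuous function, all taken near the origin, and the Gaussian limit
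is read off from that sum. The variance-reduction factor is shown to exist because it is
the limit of a bounded rational function. The proof needs only finite variances and
places no connectivity or aperiodicity condition on the network.
\end{abstract}

\begin{IEEEkeywords}
Multi-task networks, diffusion schemes, steady-state analysis, asymptotic normality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} agent that must follow a changing state of nature has to discount its
old observations. As a result, its decision statistic keeps fluctuating however long the
state of nature stays fixed, and these fluctuations determine the error probabilities.
Their exact distribution is rarely available, so performance is usually predicted from a
Gaussian approximation for small step-sizes.

For multi-task networks, where different clusters of agents observe different sources,
this approximation is justified by the main theorem of Marano and
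Sayed~\cite[Th.~1]{MS}. The purpose of this paper is to prove that theorem by simpler
means.

\subsection{Related Work}

The proof in~\cite{MS} regards the status as a row sum of a triangular array. It uses the
Cram\'er--Wold device and the Lindeberg--Feller central limit theorem (CLT), and verifies
Lindeberg's condition through Lyapunov's. Since the Lindeberg--Feller theorem concerns a
single limit, the iterated limit in time and step-size is handled by reference
to~\cite[App.~B]{onebit}, where the proof of the CLT is reworked. The existence of the
limit that defines the variance-reduction factor is not discussed.

The closest earlier result is~\cite[Th.~2]{MBMS}, for scalar data in a single-task
network. It assumes moments beyond the second, and a doubly stochastic combination matrix
whose powers converge to the averaging matrix. The result in~\cite[Th.~3]{ASL} covers
heterogeneous agents with finite variances and a primitive combination matrix. The
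single-agent case goes back to Gerber's discounted CLT~\cite{Gerber}, and the normality of
sums of independent and identically distributed (IID) variables with uniformly small
weights is classical~\cite{HS}. Wasserstein rates for the steady state of constant
step-size recursions are obtained, by more elaborate methods, in~\cite{ZX}.

\subsection{Contribution and Organization}

None of the above limit theorems is used here, but three known ideas are. Reversing time
to write the steady state as a random series is taken from~\cite[Sec.~III]{MBMS}. Taking
the logarithm of a characteristic function near the origin is the device of L\'evy's
proof of the IID CLT; log-characteristic functions of steady states also appear
in~\cite[Th.~1]{onebit}. Rationality in the discount factor is familiar from dynamic
programming~\cite{Blackwell}. The contribution is to show that these ideas suffice for the
whole theorem, including the existence of each limit in its statement.

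Section~\ref{sec:model} sets out the model. Section~\ref{sec:char} states the theorem and
explains which parts of the earlier proofs become unnecessary. Section~\ref{sec:concl}
concludes, and the Appendix contains the complete proof.

\subsection{Notation}

Random quantities are set in boldface. We write $\E$ for expectation, $(\cdot)^T$ for
transposition, $\otimes$ for the Kronecker product, and $\iota$ for the imaginary unit.
The symbol $\cN_R(0,\Sigma)$ stands for the zero-mean Gaussian distribution on
$\mathbb{R}^R$ with covariance matrix $\Sigma$, which may be singular.

\section{Agent Network: Diffusion with Exact Clustering}
\label{sec:model}

A network of $S$ agents is partitioned into clusters. At time $i\ge1$, agent $\ell$ forms
a vector $\bd_\ell(i)\in\mathbb{R}^R$ from its observation. The state of nature is held
fixed, so these vectors are independent over $\ell$ and $i$, and their distribution
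depends only on the cluster of $\ell$. We assume finite second moments and denote the
covariance matrix of $\bd_\ell(i)$ by $\Lambda_\ell$.

Both decision problems of~\cite{MS} are included. There the observation $\bx_\ell(i)$ has
a finite alphabet. The entries of $\bd_\ell(i)$ are the log-likelihoods
$\log p_h(\bx_\ell(i))$, with $p_h>0$, for informed agents, and the indicators of the
events $\{\bx_\ell(i)=m\}$ for partially informed agents. In either case they are bounded.

The combination matrix $A=[a_{k\ell}]$ is nonnegative and its rows sum to one. Clustering
is exact, so $a_{k\ell}=0$ whenever $k$ and $\ell$ lie in different clusters. Given a
step-size $\mu\in(0,1)$ and deterministic initial values, the adapt-then-combine rule
updates the status of agent $k$ by
\begin{equation}
\bw_k(i)=\sum_{\ell=1}^S a_{k\ell}\big[(1-\mu)\,\bw_\ell(i-1)+\mu\,\bd_\ell(i)\big].
\label{eq:ATC}
\end{equation}

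\section{Statistical Characterization at Steady-State}
\label{sec:char}

\subsection{Main Result}

Fix an agent $k$, let $b_{k\ell}(j)$ be the $(k,\ell)$ entry of $A^j$, and set
\begin{equation}
c_{j\ell}\triangleq\sqrt{\mu}\,(1-\mu)^{j-1}\,b_{k\ell}(j),
\qquad
v(\mu)\triangleq\sum_{j=1}^\infty\sum_{\ell=1}^S c_{j\ell}^2 .
\label{eq:c}
\end{equation}
The triangular array of~\cite{MS} has entries
$\bq_k(i,j)=\sum_{\ell} c_{j\ell}\,\bd_\ell(i-j+1)$, $1\le j\le i$.
Iterating~\eqref{eq:ATC} shows that its centered row sum is the normalized status:
\begin{equation}
\by_\mu(i)\triangleq\sum_{j=1}^i\big[\bq_k(i,j)-\E\bq_k(i,j)\big]
=\frac{\bw_k(i)-\E\bw_k(i)}{\sqrt\mu}.
\label{eq:y}
\end{equation}

\begin{theorem}[{cf.~\cite[Th.~1]{MS}}]
\label{th:main}
The limit $\beta_k(A)\triangleq\lim_{\mu\to0}v(\mu)$ exists, and
\begin{equation}
\frac1{2S}\le\beta_k(A)\le\frac12 .
\label{eq:bounds}
\end{equation}
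For every $\mu\in(0,1)$, the vector $\by_\mu(i)$ converges in distribution to a random
vector $\by_\mu$ as $i\to\infty$. As $\mu\to0$, the vector $\by_\mu$ converges in
distribution to $\cN_R\big(0,\beta_k(A)\Lambda_k\big)$.
\end{theorem}

\begin{IEEEproof}
The argument is given in the Appendix.
\end{IEEEproof}

\begin{corollary}[{cf.~\cite[Cor.~1]{MS}}]
For an agent that uses only its own data, the limiting distribution is
$\cN_R(0,\Lambda_k/2)$.
\end{corollary}

\begin{IEEEproof}
Take $A=I$, for which $v(\mu)=1/(2-\mu)$.
\end{IEEEproof}

\subsection{Comparison with Earlier Proofs}

The entries $\bq_k(i,j)$ mix the agents' data in proportions that vary with $j$. If they
are taken as the summands, a CLT for general arrays is called for. Once they are split
into single observations, every summand is a copy of the same random vector, multiplied by
a weight of size at most $\sqrt\mu$. After taking logarithms, the entire departure from
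normality is then controlled by the continuity of one function at one point,
see~\eqref{eq:key}.

This single inequality replaces the Lindeberg--Feller theorem, its extension to iterated
limits, the Lindeberg and Lyapunov conditions, and the higher-moment estimates that verify
them. The only limit theorem quoted is L\'evy's continuity theorem, on which the standard
proof of the Cram\'er--Wold device already rests.

The network also enters more simply. The analyses in~\cite{MBMS,ASL} rely on the
convergence of $A^j$, which comes from Perron--Frobenius theory. Here it is enough that
$v(\mu)$ is bounded and rational. This is true for reducible and periodic matrices alike,
so the positive self-weights assumed in~\cite{MS} are not needed.

\section{Conclusion}
\label{sec:concl}

The Gaussian limit over multi-task networks follows from two properties of the diffusion
weights: each is at most $\sqrt\mu$, and the sum of their squares is a bounded rational
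function of $\mu$. The resulting proof covers both decision problems of~\cite{MS}, as well
as any other data with finite variances. Like the original theorem, it assumes exact
clustering and does not address the effect of clustering errors.

\appendix[Proof of Theorem~\ref{th:main}]

We use L\'evy's continuity theorem~\cite[Th.~2.13]{vdV}: if the characteristic functions
of a sequence of random vectors in $\mathbb{R}^R$ converge pointwise to the characteristic
function of a random vector, then the sequence converges in distribution to that vector.

\emph{Step 1: The factor $\beta_k(A)$.}
Each row of $A^j$ is a probability vector, so $1/S\le\sum_\ell b_{k\ell}^2(j)\le1$, the
lower bound being the Cauchy--Schwarz inequality. Since
$\sum_{j\ge1}\mu(1-\mu)^{2j-2}=1/(2-\mu)$, we get, as in~\cite{MS},
\begin{equation}
\frac1{S(2-\mu)}\le v(\mu)\le\frac1{2-\mu}\le1 .
\label{eq:v}
\end{equation}
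The matrix $K=A\otimes A$ is right-stochastic, and $b_{k\ell}^2(j)$ is the entry of
$K^j=A^j\otimes A^j$ in row $(k,k)$ and column $(\ell,\ell)$. Hence $v(\mu)$ is a sum of
$S$ entries of
\[
\sum_{j=1}^\infty\mu(1-\mu)^{2j-2}K^j=\mu K\big[I-(1-\mu)^2K\big]^{-1},
\]
and is a rational function of $\mu$ by Cramer's rule. By~\eqref{eq:v} it has no pole at
$0$. Thus $\beta_k(A)$ exists, and letting $\mu\to0$ in~\eqref{eq:v}
gives~\eqref{eq:bounds}.

\emph{Step 2: The limit $i\to\infty$.}
Let $\be_{j\ell}$ be IID copies of $\be\triangleq\bd_k(1)-\E\bd_k(1)$. The matrix $A$ is
block diagonal with respect to the clusters, and so are its powers. Therefore
$c_{j\ell}=0$ unless $\ell$ is in the cluster of $k$, and $\by_\mu(i)$ has the same
distribution as the sum of the terms with $j\le i$ in
\[
\by_\mu\triangleq\sum_{j=1}^\infty\sum_{\ell=1}^S c_{j\ell}\,\be_{j\ell}.
\]
This series converges in mean square, because its terms are independent and centered and
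$v(\mu)<\infty$. Hence $\by_\mu(i)$ converges in distribution to $\by_\mu$.

\emph{Step 3: The limit $\mu\to0$.}
Fix $u\in\mathbb{R}^R$ and let $\varphi(s)=\E\exp(\iota s\,u^T\be)$. As $\be$ has zero mean
and finite second moments, differentiating twice under the expectation gives
$\varphi(s)=1-\frac12s^2\,u^T\Lambda_ku+o(s^2)$. Taking the principal logarithm, we can
write, on some interval $[0,s_0]$ with $s_0>0$,
\[
\varphi(s)=\exp\big[-s^2g(s)\big],
\qquad g \text{ continuous},\qquad g(0)=\tfrac12\,u^T\Lambda_ku .
\]
All the weights $c_{j\ell}$ lie in $[0,\sqrt\mu\,]$. For $\sqrt\mu\le s_0$, independence
and Step~2 therefore yield
\[
\E\exp(\iota\,u^T\by_\mu)=\prod_{j,\ell}\varphi(c_{j\ell})
=\exp\Big[-\sum_{j,\ell}c_{j\ell}^2\,g(c_{j\ell})\Big].
\]
Since $\sum_{j,\ell}c_{j\ell}^2=v(\mu)\le1$,
\begin{equation}
\Big|\sum_{j,\ell}c_{j\ell}^2\,g(c_{j\ell})-v(\mu)\,g(0)\Big|
\le\max_{0\le s\le\sqrt\mu}|g(s)-g(0)|\longrightarrow0
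\qquad\text{as }\mu\to0 .
\label{eq:key}
\end{equation}
By Step~1, $\E\exp(\iota\,u^T\by_\mu)$ thus tends to
$\exp[-\frac12\beta_k(A)\,u^T\Lambda_ku]$, the characteristic function of
$\cN_R(0,\beta_k(A)\Lambda_k)$. L\'evy's theorem, applied along any sequence $\mu\to0$,
completes the proof. \hfill$\blacksquare$

\end{document}
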